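# Random Backtracking Makes Armijo Line-search Provably Accelerated

Claude

*Autonomous unpublished manuscript*

## Abstract

Armijo line-search multiplies a trial step-size by a fixed factor until the objective decreases enough. It is known to improve the rate of gradient descent (GD) when the curvature vanishes with the loss. On quadratics with condition number $\kappa$, however, it can need $\Omega(\kappa\ln(1/\epsilon))$ iterations, just like the step-size $1/L$. We prove that one change removes this barrier: draw each backtracking factor uniformly from $(0,1)$. On every convex quadratic, the resulting method needs $\tilde O(\sqrt\kappa\ln(1/\epsilon))$ iterations with high probability. The bound is non-asymptotic and dimension-free, and it depends only logarithmically on the initial direction. Up to logarithms, this is the optimal rate of Nesterov's method. It is attained without momentum, without any estimate of the spectrum, and without ever increasing the objective. The same rate holds asymptotically on every $C^2$ convex function with a non-degenerate minimizer. As a special case, we prove that the randomly relaxed steepest descent method of Raydan and Svaiter (2002) is accelerated.

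## 1 Introduction

Backtracking with the Armijo condition (Armijo, 1966; Nocedal & Wright, 2006) is the textbook way to run gradient descent without knowing the smoothness constant $L$. We write `GD-LS` for this method and `GD(1/L)` for GD with the constant step-size $1/L$. The usual account of its benefits is that the search tracks the local curvature (Scheinberg et al., 2014). Vaswani & Babanezhad (2025) showed that this effect improves the rate itself when the Hessian is bounded by a multiple of the loss, as in separable logistic regression. They proposed combining the search with Nesterov's method as a next step.

Local curvature offers nothing on a least-squares problem, where the Hessian is constant. There, even exact line-search settles into a zig-zag (Akaike, 1959) and can need order $\kappa\ln(1/\epsilon)$ iterations. The optimal order is $\sqrt\kappa\ln(1/\epsilon)$ (Nesterov, 2018). We show that Armijo line-search closes this gap on its own once its backtracking factor is random. Our contributions are as follows.

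**Contribution 1.** In Sec. 3, we describe GD with random backtracking (`GD-RLS`). Its step-size is uniformly distributed among those that satisfy the Armijo condition. On a quadratic, with Armijo parameter $c=0$, this is the exact line-search step multiplied by a uniform number in $(0,2)$.

Raydan & Svaiter (2002) introduced the latter method, proved that it converges, and observed that it is far faster than steepest descent. Relaxed steps have since been studied through their spectral and chaotic behaviour (van den Doel & Ascher, 2012; De Asmundis et al., 2013; MacDonald et al., 2024). To our knowledge, no bound better than order $\kappa$ was known for this method.

**Contribution 2.** In Sec. 4, we prove our main result (Thm. 1): on quadratics, `GD-RLS` needs $\tilde O(\sqrt\kappa\ln(1/\epsilon))$ iterations. We also show that every fixed backtracking factor needs $\Omega(\kappa\ln(1/\epsilon))$ iterations on some two-dimensional quadratic (Prop. 1).

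Specially designed step-sizes are known to accelerate GD. For quadratics, these include Chebyshev steps (Young, 1953) and steps whose reciprocals follow the arcsine law (Pronzato & Zhigljavsky, 2011; Kalousek, 2017). Altschuler & Parrilo (2024) extended the latter to separable functions. For general smooth, strongly convex functions, the silver schedule needs $O(\kappa^{0.787}\ln(1/\epsilon))$ iterations (Altschuler & Parrilo, 2025), and its exponent is optimal among predetermined non-negative schedules (Liu & Ye, 2026). These schemes are built from known or estimated extreme curvatures, and they do not enforce descent. In `GD-RLS`, the long steps emerge from the Armijo test.

**Contribution 3.** In Sec. 5, we show that `GD-RLS` has the same asymptotic rate on every $C^2$ convex function with a non-degenerate minimizer (Thm. 2). The relevant condition number is that of the Hessian at the minimizer.

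## 2 Problem Formulation

We consider $\min_{\theta\in\mathbb R^d}f(\theta)$, with minimizer $\theta^*$ and minimum $f^*$, under one of two assumptions.

**Assumption 1.** $f(\theta)=f^*+\frac12(\theta-\theta^*)^\top H(\theta-\theta^*)$ with $H\succeq0$. The largest eigenvalue of $H$ is $L$, its non-zero eigenvalues are at least $\mu>0$, and $\kappa:=L/\mu$.

This covers all least-squares problems, including under-determined ones.

**Assumption 2.** $f$ is convex and twice continuously differentiable, and $H:=\nabla^2f(\theta^*)\succ0$ has condition number $\kappa$.

This covers $\ell_2$-regularized logistic regression and multi-class classification. It also covers unregularized logistic regression whenever the minimizer exists and is unique.

## 3 GD with Random Backtracking

Let $g_t:=\nabla f(\theta_t)$. A step-size $\eta$ is *admissible* at iteration $t$ if it satisfies the Armijo condition
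$$f(\theta_t-\eta g_t)\le f(\theta_t)-c\,\eta\|g_t\|^2 .$$
Throughout, $c\in[0,0.01]$, a range that contains the common default $10^{-4}$.

**Algorithm 1** (`GD-RLS`). Input: $\theta_0$, $c$, and any $\eta_{\max}>0$. For $t=0,1,\dots$, as long as $g_t\ne0$:

1. While $\eta_{\max}$ is admissible, double $\eta_{\max}$.
2. Set $\eta_t\gets\eta_{\max}$.
3. While $\eta_t$ is not admissible, draw a fresh $\beta\sim\mathrm{Unif}(0,1)$ and set $\eta_t\gets\beta\eta_t$.
4. Set $\theta_{t+1}=\theta_t-\eta_tg_t$.

Line 1 keeps the initial trial value from limiting the step. Line 3 is the shrinkage procedure of slice sampling (Neal, 2003).

**Lemma 1.** *Under Assn. 1 or 2, the admissible step-sizes form a bounded interval $[0,\bar\eta_t]$. Given the past, $\eta_t\sim\mathrm{Unif}(0,\bar\eta_t)$, and line 3 makes $1+\ln(\eta_{\max}/\bar\eta_t)$ draws in expectation. Under Assn. 1, $\bar\eta_t=2(1-c)\|g_t\|^2/(g_t^\top Hg_t)$.*

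Under Assn. 1, $\eta_{\max}$ never exceeds the larger of its input value and $4/\mu$. An iteration therefore costs one gradient and logarithmically many function values in expectation.

## 4 `GD-RLS` for Quadratic Losses

Let $\zeta$ be the fraction of $\|g_0\|^2$ that lies in the top eigenspace of $H$. We may assume $\zeta>0$. Otherwise, we discard the eigenspaces orthogonal to $g_0$, which the gradients never enter, and this can only reduce $\kappa$.

**Theorem 1.** *There is an absolute constant $C$ such that, under Assn. 1 and for all $\epsilon,\delta\in(0,1)$, running `GD-RLS` for*
$$T\ \ge\ C\sqrt\kappa\left[\ln^2(2\kappa)\,\ln\frac1\epsilon+\ln^3(2\kappa)\,\ln\frac2\delta+\ln\frac1\zeta\right]$$
*iterations ensures $f(\theta_T)-f^*\le\epsilon\,[f(\theta_0)-f^*]$ with probability at least $1-\delta$.*

*Proof sketch.* Set $L=1$. A step multiplies the gradient component at eigenvalue $\lambda$ by $1-\eta\lambda$. The argument has three parts.

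First, the upper half of the spectrum collapses onto a narrow cluster near $1$. A step within distance $s$ of $1$ almost cancels this cluster and makes a step of order $s^{-2}$ admissible. The step-sizes thus acquire a tail with density proportional to $\eta^{-3/2}$, as Chebyshev steps do.

Second, $\int_0^\infty\ln|1-\eta\lambda|\,\eta^{-3/2}d\eta=0$, so this tail causes no logarithmic drift at small eigenvalues. The remaining components truncate the tail. We show that truncation produces a negative drift, of comparable size for all eigenvalues in a dyadic interval.

Third, the logarithm of the gradient's mass in a dyadic interval near $\lambda$ fluctuates with variance of order $\sqrt\lambda$ per step. Monotonicity of $f$ bounds it from above. It can remain near this ceiling only by accumulating negative drift, and enough drift eliminates the whole interval. Summing these occupation times shows that $f$ falls by a factor $\kappa$ in $O(\sqrt\kappa\ln^3\kappa)$ steps with constant probability. The full proof is in App. B. ∎

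If the direction of $\theta_0-\theta^*$ is uniformly random, then $\ln(1/\zeta)=O(\ln(2d/\delta))$ with probability $1-\delta$. In high dimension, any method whose iterates stay in the span of the gradients needs $\Omega(\sqrt\kappa\ln(1/\epsilon))$ iterations on some quadratic (Nesterov, 2018). Thm. 1 is therefore optimal up to logarithmic factors.

Tracking the spectral measure of the gradient goes back to Akaike (1959); see also Pronzato et al. (2006). The vanishing integral is a limiting form of the equalization property of the arcsine law, which the designed schemes above exploit. The new difficulty is that the law of the steps depends on the entire trajectory.

We next show that the usual deterministic search does not accelerate.

**Proposition 1.** *Fix $\beta\in(0,1)$ and $\eta_{\max}>0$, and let `GD-LS` take the first admissible step among $\eta_{\max},\beta\eta_{\max},\dots$. There is a constant $C_\beta$ such that for every $\kappa\ge C_\beta$, some two-dimensional quadratic with condition number $\kappa$ satisfies*
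$$f(\theta_T)-f^*\ge\tfrac12(1-C_\beta/\kappa)^{2T}\,[f(\theta_0)-f^*]$$
*for all $T$, whenever $\zeta\in[\frac12,\frac34]$. The same holds, with an absolute constant, if the largest admissible step is always taken.*

## 5 `GD-RLS` for Convex Losses

The algorithm stores no model of the objective, so it needs no change beyond quadratics.

**Theorem 2.** *There is an absolute constant $C$ such that, under Assn. 2 and from every initialization, `GD-RLS` almost surely satisfies*
$$\limsup_{T\to\infty}\frac1T\ln[f(\theta_T)-f^*]\le-\frac1{C\sqrt\kappa\,\ln^2(2\kappa)} .$$

For example, consider logistic regression with features of norm at most $1$ and penalty $\frac\rho2\|\theta\|^2$, where $\rho\le1$. Then $\kappa\le1+1/(4\rho)$. Asymptotically, `GD-RLS` needs $\tilde O(\rho^{-1/2})$ iterations per digit of accuracy, whereas the standard guarantee for `GD-LS` and `GD(1/L)` is $O(\rho^{-1})$. Unlike Thm. 1, this result does not bound the time at which the fast rate begins.

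## 6 Conclusion

With a uniformly random backtracking factor, Armijo line-search gives GD the accelerated rate up to logarithms. This holds non-asymptotically on quadratics and asymptotically on non-degenerate convex losses. We have not optimized the constants or the range of $c$. It remains open whether the logarithms can be removed, and whether the same mechanism improves the dependence on the margin for separable logistic regression.

---

# Supplementary Material

## Organization of the Appendix

- A: Proofs for Sec. 3
- B: Proofs for Sec. 4
- C: Proofs for Sec. 5

## A Proofs for Sec. 3

**Proof of Lemma 1.** The function $\eta\mapsto f(\theta_t-\eta g_t)-f(\theta_t)+c\eta\|g_t\|^2$ is convex, vanishes at $0$ with negative slope, and tends to infinity. It therefore has a unique positive root $\bar\eta_t$, which for a quadratic is the stated one.

After a rejected trial $\tilde\eta>\bar\eta_t$, the next trial is uniform on $(0,\tilde\eta)$. Conditioned on acceptance, it is uniform on $(0,\bar\eta_t)$. The successive values of $\ln(\eta_{\max}/\tilde\eta)$ form a unit-rate Poisson process, which gives the expected number of draws. ∎

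## B Proofs for Sec. 4

### B.1 Notation and tools

Normalize $L=1$ and $f^*=0$, and write $f_t=f(\theta_t)$. Since $\mu=1/\kappa$ is only a lower bound on the spectrum, we may assume that $\kappa$ exceeds any given absolute constant. Set
$$\Omega=2(1-c)\in[1.98,2],\qquad b=1.005/\Omega\in[0.5025,0.51],$$
$$\Lambda=\ln\kappa,\qquad N=\lceil A\sqrt\kappa\,\Lambda^3\rceil .$$
All constants are absolute, and $C$ may change from line to line. The constant $A$ is fixed in Lemma 10, and no earlier constant depends on it. The lower bound on $\kappa$ is fixed last; in particular, $\ln N\le\Lambda$.

Let $x_i$ be the non-zero eigenvalues and $g_{t,i}$ the corresponding coordinates of $g_t$. Then $g_{t,i}=p_t(x_i)g_{0,i}$, where $p_t(x)=\prod_{s<t}(1-\eta_sx)$. Define $G_t(I)=\sum_{x_i\in I}g_{t,i}^2$. The *state* is the probability measure $\nu_t=G_t/\|g_t\|^2$.

For a probability measure $\nu$ on $[0,1]$, define
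$$M_k=\int x^kd\nu,\qquad m=M_1,\qquad w=\nu((b,1]),\qquad W=w^{-2/5}.$$
Note that $m\ge w/2$ and $M_3\ge w/8$.

By Lemma 1, $\eta_t=\omega_t/m_t$ with $\omega_t$ independent and uniform on $(0,\Omega)$. The states thus form a Markov chain. We write $\mathbb E_t$ for expectation given $\omega_0,\dots,\omega_{t-1}$, and a superscript $+$ denotes the next iteration. We have $m^+=Q(\eta)/P(\eta)$, where
$$P(\eta)=\int(1-\eta x)^2d\nu,\qquad Q(\eta)=\int x(1-\eta x)^2d\nu .$$
We also have $2f_t=\sum_i g_{t,i}^2/x_i\ge\|g_t\|^2/m_t$ and $f_{t+1}=f_t-\omega_t(2-\omega_t)\|g_t\|^2/(2m_t)$. Hence
$$2\mu f_t\le\|g_t\|^2\le2f_t,\qquad(1-\omega_t)^2f_t\le f_{t+1}\le f_t. \tag{1}$$

The one-step drift is $\mathbb E\ln|1-\eta x|=\Psi(\Omega x/m)$, where
$$\Psi(z)=\frac1z\int_0^z\ln|1-v|\,dv=\Big(1-\frac1z\Big)\ln|z-1|-1 .$$
This function satisfies $\Psi\ge-2$, and
$$z\Psi'(z)=1+\frac{\ln|z-1|}z\le1+\frac1e,\qquad-z\le\Psi(z)\le-\frac z2\quad\text{for } z\le1. \tag{2}$$

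We use three standard facts.

- **(T1)** $e^u\le1+u+u^2\max(1,e^u)$ for all real $u$.
- **(T2)** A non-negative supermartingale started at $1$ ever exceeds $e^u$ with probability at most $e^{-u}$.
- **(T3)** The supremum of a polynomial of degree at most $n$ on an interval, in absolute value, is at most twice its maximum over $3n^2$ equally spaced points. This follows from Markov's inequality for the derivative.

### B.2 The top of the spectrum

Call a state **focused** if $\int_{(b,1]}(1-x)^2d\nu\le\mu w$.

**Lemma 2.** *With probability at least $1-\delta/2$, $\nu_t$ is focused for all $t\ge t_0:=\lceil C\sqrt\kappa\ln(\kappa/(\zeta\delta))\rceil$.*

*Proof.* Fix $x\in[b,1)$. Let $\Delta=1-x$, $z=\Omega/m\ge\Omega$ and $R=|1-\eta x|/|1-\eta|$. We first show that
$$\mathbb E\ln R=\Psi(xz)-\Psi(z)\le-\Delta/C .$$
If $xz\ge1.5$, this holds because $v\Psi'(v)\ge\frac12$ for $v\ge1.5$. Otherwise $xz\in[1.005,1.5]$. On $(1,\infty)$, $\Psi$ first decreases and then increases. So $\Psi(xz)\le\max\{\Psi(1.005),\Psi(1.5)\}<-1.026$, while $\Psi(z)\ge\Psi(1.98)>-1.011$.

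Next, write $R=|1+\xi|$ with $\xi=\Delta\eta/(1-\eta)$. On $|\xi|\ge2\Delta$, the density of $\xi$ is at most $4\Delta/\xi^2$. On $|\xi|\le2\Delta\le0.995$, we have $|\ln R|\le C\Delta$. Hence $\mathbb E[\ln^2R\cdot\max(1,\sqrt R)]\le C\Delta$. By (T1), a small constant $\gamma>0$ gives $\mathbb ER^\gamma\le1-\Delta/C$ in every state.

Iterating, $\mathbb E|p_t(x)/p_t(1)|^\gamma\le e^{-t\sqrt\mu/C}$ on $J=[b,1-\sqrt\mu/2]$. By (T3) and a union bound,
$$\Pr\Big[\sup_J\,(p_t/p_t(1))^2>\zeta\mu/2\Big]\le3t^2\big(8/(\zeta\mu)\big)^{\gamma/2}e^{-t\sqrt\mu/C}.$$
These bounds sum to at most $\delta/2$ over $t\ge t_0$. Outside these events, $G_t(J)\le\frac\mu2G_t(\{1\})$, so $\nu_t$ is focused. ∎

**Lemma 3.**

*(a) In every state and for $0<\gamma<\frac12$, $\ \mathbb E(w/w^+)^\gamma\le(20m)^\gamma/(1-2\gamma)$.*

*(b) There is a constant $a\in(0,\frac18]$ such that, in every focused state, $\ \mathbb E(w^+)^{-a}\le(1-1/C)w^{-a}+C$.*

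*Proof.* Let $\bar x$ be the mean of $\nu$ conditioned on $(b,1]$. By Jensen's inequality,
$$w/w^+\le e^Y,\qquad\text{where}\quad e^Y:=P(\eta)/(1-\eta\bar x)^2 .$$
We have $P(\eta)\le1+m\eta^2\le5/m$. Also, $\eta\bar x$ is uniform on an interval of length at least $1/m$, so $\mathbb E|1-\eta\bar x|^{-2\gamma}\le(2m)^{2\gamma}/(1-2\gamma)$. This proves (a).

Part (a) implies (b) when $m\le10^{-3}$, and also when $w$ is at least a fixed constant. So suppose that $z=\Omega/m\in[1.98,2000]$ and that $w$ is below a small constant. Since $M_2\le bm+w$,
$$\mathbb EP(\eta)=1-\Omega+M_2z^2/3\le0.335z-0.98+wz^2/3 .$$
On the other hand, $\Psi(z)\ge\ln(z-1)-1-1/e$, so
$$e^{2\Psi(z)}\ge(z-1)^2/15.5>0.335z-0.98 .$$
The last inequality holds because the difference is a quadratic with negative discriminant.

Now $z$ lies in a compact interval, $w$ is small, and $1-\bar x\le\sqrt\mu$. Therefore $\mathbb EY\le\ln\mathbb EP(\eta)-2\Psi(\bar xz)\le-1/C$. Moreover, $(1-\omega)^2\le P(\eta)\le C$ gives $\mathbb Ee^{|Y|/4}\le C$. By (T1), $\mathbb Ee^{aY}\le1-1/C$ for a small constant $a$. ∎

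### B.3 The two-step drift

For the rest of the spectrum, we look two steps ahead. Given the current state, define $F(y)=\mathbb E\ln|1-y/m^+|$ and
$$D(x)=\mathbb E\ln|1-\eta^+x|=\mathbb E\,\Psi(\Omega x/m^+)=\frac1{\Omega x}\int_0^{\Omega x}F(y)\,dy . \tag{3}$$
Lemmas 4–6 apply to any probability measure on $[0,1]$ with $m>0$.

**Lemma 4.** *Let $X=\ln|1-\eta^+x|$. Then*
$$\mathbb E\big[|X|+X^2\max(1,e^{X/8})\big]\le C\min\big\{\sqrt x\,M_3^{-1/6},\ (x+\sqrt{mx})\,M_3^{-1/3}\big\}.$$

*Proof.* Let $s=M_3/M_2\ge M_3^{1/3}\ge m$. Completing the square gives $Q(\eta)\ge M_3(\eta-1/s)^2$. Since $M_2\le s^2$, we also have $P(\eta)\le1+M_2\eta^2\le3+2M_2(\eta-1/s)^2$. Therefore
$$\frac1{m^+}\le\frac2s+\frac3{Q(\eta)} . \tag{4}$$
Given $m^+$, the expectation in the lemma is at most $Ch(x/m^+)$, where $h(z)=\min(z,z^{1/4})$. The function $h$ is increasing and subadditive, so
$$\mathbb Eh(x/m^+)\le h(2x/s)+\frac m\Omega\int_{\mathbb R}h\Big(\frac{3x}{M_3v^2}\Big)dv\le h(2xM_3^{-1/3})+Cm\sqrt{x/M_3}.$$
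Both bounds now follow from $h(z)\le\min(z,\sqrt z)$ and $m\le M_3^{1/3}$. ∎

The next lemma is the central cancellation.

**Lemma 5.** *There is a constant $K$ with the following property. If $m\ge K\lambda$, then there is $B=B(\nu,\lambda)\ge\lambda$ such that $-CB\le D(x)\le-B/C$ for all $x\in[\lambda/2,\lambda]$.*

*Proof.* If $m^+\ge4\lambda$ for every admissible $\eta$, then (2) gives the claim with $B=\lambda\,\mathbb E[1/m^+]$. So assume that $m^+<4\lambda$ for some admissible $\eta$.

Divide the spectrum and $\lambda$ by $s=M_3/M_2\le1$. This preserves $D$ and the hypotheses, and it can only increase $\lambda$. Now $M_2=M_3=:M$ and $m\le1$, so $\lambda\le1/K$. Put
$$v=\eta-1,\qquad r^2=m/M-1\ge0,\qquad k=1/M-1-3r^2,\qquad S=\Omega/m .$$
Then $v$ is uniform on $(-1,S-1)$. Expanding $P$ and $Q$ gives
$$Q=M(v^2+r^2),\qquad\frac1{m^+}=1+\frac{k-2r^2v}{v^2+r^2}.$$

Below, $o(1)$ denotes a quantity that tends to $0$ uniformly as $K\to\infty$. Since $1/m^+>1/(4\lambda)$ for some $v$, (4) gives $Mr^2\le24\lambda\le24m/K$. Hence $r=o(1)$. At the same $v$ we have $1/m^+>K/4$, which forces $k\ge r^2$.

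Fix $0<y\le2\lambda$, and let $u=y/(1-y)$ and $\rho=uk+u^2r^4$. Then $\rho=(1+o(1))yk$, and $\rho=o(1)$ because $k\le1/M$. We have
$$F(y)=\ln(1-y)+\frac1S\int_{-1}^{S-1}\ln\frac{|(v+ur^2)^2+r^2-\rho|}{v^2+r^2}\,dv .$$
Removing the shift $ur^2$ amounts to moving the endpoints in the integral of the numerator. This changes $F(y)$ by $O(ur^2(1+\ln S)/S)=o(1)\,y$.

We evaluate the unshifted integral over the whole line. The identity $\int_{\mathbb R}\ln|1+p/v^2|\,dv=2\pi\sqrt{p_+}$, valid for all real $p$, gives
$$\frac1S\int_{\mathbb R}\ln\frac{|v^2+r^2-\rho|}{v^2+r^2}\,dv=-\frac{2\pi}S\Big(r-\sqrt{(r^2-\rho)_+}\Big)=:-\Gamma(y).$$
Outside $(-1,S-1)$, the integrand is $-(1+o(1))\rho/v^2$. Consequently,
$$F(y)=-y-\Gamma(y)+(1+o(1))\frac{yk}{S-1}+o(1)\,y .$$
Furthermore,
$$0\le\frac k{S-1}\le\frac{1+r^2-m}{\Omega-m}\le\frac{1+r^2}\Omega .$$
Thus, for large $K$, we have $-2y\le F(y)+\Gamma(y)\le-y/3$.

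Finally, $\Gamma(y)$ is within constant factors of $S^{-1}\min(r,yk/r)$, read as $0$ if $r=0$. By (3), the claim holds with $B=\lambda+S^{-1}\min(r,\lambda k/r)$. ∎

**Lemma 6.** *If $\nu$ is supported on $\{0,1\}$, then $D(x)\le-x/C$ for all $x\in(0,b]$.*

*Proof.* Suppose $m<1$; the case $m=1$ is the limit $s\to\infty$ below. Let $s=\sqrt{m/(1-m)}$. Then $1/m^+=1+v^{-2}$, where $v=s(1-\eta)$ is uniform on $(-s',s)$ with $s'=(\Omega-1)s+\Omega/s$. Note that
$$ss'\ge1.98,\qquad s+s'\ge3.96,\qquad s'\ge2.78 .$$
For $y<1$, put $u=\sqrt{y/(1-y)}$. Then
$$F(y)=\ln(1-y)+u\,\frac{I(s/u)+I(s'/u)}{s+s'},$$
where
$$I(z)=\int_0^z\ln|1-v^{-2}|\,dv=z\ln|1-z^{-2}|+\ln\Big|\frac{1+z}{1-z}\Big| .$$
We need three bounds on $I$.

- Everywhere, $I\le I(1/\sqrt2)<1.763$.
- For $z\ge1$, $zI(z)=\sum_{j\ge1}z^{2-2j}/(j(2j-1))\le2\ln2$.
- On $(0,1]$, $I$ is concave. Its tangent at $0.9$ gives $I(z)\le\ln19-z\ln(81/19)$, and hence $zI(z)\le1.5$.

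We now bound $F$ on three ranges.

*For $y\le0.4$*, we have $u^2\le\frac23$, so $F(y)\le-\ln(1+u^2)+1.5u^2/1.98\le-0.008\,y$.

*For $0.4\le y\le\frac78$*, we have $u\le\sqrt7<s'$, so
$$F(y)\le-\ln(1+u^2)+0.446u+0.126u^2 .$$
The right side is convex in $u$ on this range and negative at both endpoints, so it is negative throughout. To integrate it in $y$, use the primitives $-y-(1-y)\ln(1-y)$, $\ \arcsin\sqrt y-\sqrt{y(1-y)}$ and $-y-\ln(1-y)$. They give
$$\int_{0.4}^{7/8}F\le-0.5215+0.446\cdot0.684+0.126\cdot1.094<-0.078 .$$

*For $\frac78\le y\le1$*, the integrand $\ln|1-y-y/v^2|$ is at most $-2\ln|v|$ for $|v|\le e$, and at most $0$ for $|v|\ge1$. Its integral over $(0,s)$ is therefore at most $2$. Its integral over $(-s',0)$ is at most $\int_0^e(-2\ln v)\,dv=0$. Hence $F(y)\le2/3.96$, and this range contributes at most $0.064$.

By (3), the claim follows for $\Omega x\le1$, and $D(1/\Omega)\le-0.014$. For $1\le\Omega x\le1.005$, (2) gives $D(x)\le-0.014+(1+1/e)\ln1.005<-0.007$. ∎

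Call a state **$q$-quiet** if $\int x(1-x)\,d\nu\le q$.

**Lemma 7.** *There is a constant $\alpha>0$ such that, for every $\varepsilon>0$, there exist $q>0$ and $C_\varepsilon$ with the following property. For every $q$-quiet state and every $\lambda\le b$, there is $B=B(\nu,\lambda)\ge\lambda$ such that*
$$-C_\varepsilon B\le D(x)\le-\alpha B+\varepsilon\lambda W\qquad\text{for all }x\in[\lambda/2,\lambda].$$

*Proof.* If $m\ge K\lambda$, apply Lemma 5. Otherwise, Lemma 4 gives $|D(x)|\le C\lambda w^{-1/3}$. Fix a small $m_*>0$ depending on $\varepsilon$.

If $m<m_*$, take $B=\lambda w^{-1/3}$. Then $B\le(2m_*)^{1/15}\lambda W$, so both bounds hold once $m_*$ is small enough.

If $m_*\le m<K\lambda$, take $B=\lambda$. The lower bound follows from Lemma 4 and $M_3\ge m_*^3$. For the upper bound, consider the compact set $\{m\ge m_*,\ m_*/(2K)\le x\le b\}$, with the weak topology on $\nu$. On this set, $D$ is jointly continuous in $(\nu,x)$. Indeed, along a convergent sequence, $\Psi(\Omega x/m^+)$ converges for almost every $\omega$, and it is bounded in $L^2$ by Lemma 4. The $0$-quiet measures are exactly those of Lemma 6. Hence $D(x)\le-\alpha\lambda$ for small $q$, where $\alpha$ does not depend on $m_*$. ∎

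### B.4 Progress in one epoch

A **scale** is a number $\lambda=2^{-j}b\ge\mu$ with $j\ge0$. Write $I_\lambda=(\lambda/2,\lambda]$. There are at most $2\Lambda$ scales. Let $B_t(\lambda)=B(\nu_t,\lambda)$, and set it to $\lambda$ in states that are not $q$-quiet.

Given constants $q$, $C_1$ and $C_2$, call time $t$ **regular** if the following hold.

- **(R1)** $\nu_t$ is $q$-quiet.
- **(R2)** $\sum_{s\le t}W_s\le C_1(t+1)$.
- **(R3)** For every scale, $\ \sup_{I_\lambda}\ln|p_t|\le C_2\sqrt{N\Lambda\sqrt\lambda}-\frac\alpha2\sum_{s\le t-2}B_s(\lambda)$.

**Lemma 8.** *There are positive constants $q,\ell,\xi,C_1,C_2$, with $\ell\le q/6\le0.01$, such that the following holds. Let $J_{\rm lo}=(0,\ell]$ and $J_{\rm mid}=(q/3,b]$. Suppose that*
$$w_0\ge\tfrac1{14},\qquad G_0(J_{\rm mid})<\xi\,G_0(J_{\rm lo}). \tag{5}$$
*Let $\tau'$ be the first time that is not focused or not regular, capped at $N$. Then the probability that $\tau'$ is focused but not regular is at most $\frac14$.*

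*Proof.* We use four events, each of probability at least $0.99$.

**Condition (R2).** In a $q$-quiet state, $m\le w+3q$. If $q$ is small, Lemma 3(a) then gives
$$\mathbb E(W^+)^p\le W^p/2+C\qquad\text{for }p=1\text{ and }p=\tfrac98 .$$
By induction, $\mathbb E[W_t^{9/8};\,t\le\tau']\le C$.

Let $\Xi_t=(W_t-\mathbb E_{t-1}W_t)\mathbf 1\{t\le\tau'\}$. For martingale differences $d_t$ and $1\le p\le2$, we have $\mathbb E|\sum d_t|^p\le2\sum\mathbb E|d_t|^p$ (von Bahr & Esseen, 1965). So the martingale $\sum_{1\le s\le t}\Xi_s/s$ is bounded in $L^{9/8}$. By Doob's inequality and summation by parts, with probability $0.99$ we have $\sum_{1\le s\le t}\Xi_s\le Ct$ for all $t$.

On this event, $\sum_{s\le t}W_s\le W_0+\frac12\sum_{s<t}W_s+Ct$ for all $t\le\tau'$. This is (R2), with a constant $C_1$ that does not depend on $q$. We now fix $q$ by applying Lemma 7 with $\varepsilon=\alpha/(2C_1)$.

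**A bound at one point.** Fix $\lambda\le b$, $x\in[\lambda/2,\lambda]$, $\gamma\in(0,\frac18]$ and $u>0$. Let $X_s=\ln|1-\eta_sx|$. By (T1) and Lemma 4,
$$\mathbb E_se^{\gamma X_{s+1}}\le\exp\big(\gamma D_s(x)+C\gamma^2\sqrt\lambda\,W_s\big).$$
Apply (T2) separately to even and odd $s$. With probability at least $1-2e^{-u}$, for all $t$,
$$\sum_{s\le t-2}X_{s+1}\le\sum_{s\le t-2}\big(D_s(x)+C\gamma\sqrt\lambda\,W_s\big)+2u/\gamma .$$
Also $X_0\le C$, because $w_0\ge\frac1{14}$. All times before $\tau'$ are regular, so Lemma 7, (R2) and $B_s\ge\lambda$ give
$$\ln|p_t(x)|\le C-\frac\alpha2\sum_{s\le t-2}B_s(\lambda)+C\gamma\sqrt\lambda\,t+\frac{2u}\gamma\qquad(t\le\tau'). \tag{6}$$

**Condition (R3).** For each scale, apply (6) on a grid of $3N^2$ points, with $u=2\Lambda$ and $\gamma=(\Lambda/(N\sqrt\lambda))^{1/2}$. The total failure probability is at most $12\Lambda N^2\kappa^{-2}\le0.01$. By (T3), (R3) then holds for all $t\le\tau'$.

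**Condition (R1).** For each $t\ge1$, apply (6) on a grid of $3t^2$ points of $[q/3,b]$. Take $\lambda=x$ and $u=4\ln(t+1)+7$, and let $\gamma$ be a small multiple of $\sqrt q$. By (T3), with probability $0.99$,
$$G_t(J_{\rm mid})\le C(t+1)^Ce^{-\alpha qt/6}\,G_0(J_{\rm mid})\qquad(t\le\tau').$$

For the low interval, Jensen's inequality gives $G_{t+1}(J_{\rm lo})\ge(1-\eta_t\bar x_t)^2G_t(J_{\rm lo})$, where $\bar x_t\le\ell$ is the mean of $\nu_t$ conditioned on $J_{\rm lo}$. Moreover,
$$\mathbb E_t|1-\eta_t\bar x_t|^{-1/2}\le1+C\min(1,\ell/m_t)\le\exp(C\ell^{2/5}W_t).$$
By (T2) applied to $G_t(J_{\rm lo})^{-1/4}$, together with (R2), with probability $0.99$,
$$G_t(J_{\rm lo})\ge e^{-19-C\ell^{2/5}t}\,G_0(J_{\rm lo})\qquad(t\le\tau').$$

Choose $\ell$ so that $C\ell^{2/5}\le\alpha q/12$. Then the ratio $G_t(J_{\rm mid})/G_t(J_{\rm lo})$ stays below $C\xi$, which is at most $q/3$ for small $\xi$. If $\nu_t$ is also focused, then $\int x(1-x)\,d\nu_t\le q/3+q/3+\sqrt\mu\le q$.

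On the intersection of the four events, $\tau'$ is regular whenever it is focused. ∎

Call a state **balanced** if it is focused, $w\ge w_*$ and $\nu(J_{\rm lo})\ge\frac14$. The constant $w_*>0$ is chosen in the next proof.

**Lemma 9.** *Let $\tau\le N$ be a stopping time such that $\nu_t$ is focused and $f_t>\mu f_0$ for all $t<\tau$. Then*
$$\mathbb E\tau\le C\big(\Lambda+w_0^{-a}+\mathbb E\,\#\{t<\tau:\nu_t\text{ is balanced}\}\big).$$

*Proof.* Let $\mathcal E=\sum_{x_i>\ell}g_i^2/x_i$, so that $w\|g\|^2\le\mathcal E\le\min(2f,\|g\|^2/\ell)$. Expanding one step,
$$\mathbb E\,\mathcal E^+\le\mathcal E+\frac{\Omega\|g\|^2}m\Big(\frac\Omega3-1+\nu(J_{\rm lo})\Big).$$
By Jensen's inequality, the drift of $\ln\mathcal E$ is always at most $\ln(1+3/w^2)$. It is at most $-\ell/7$ when $\nu(J_{\rm lo})<\frac14$.

Let $V=\ln\mathcal E+\varepsilon'w^{-a}$ for a small constant $\varepsilon'$. By Lemma 3(b), in focused states the second term has drift at most $\ell/14-\varepsilon'w^{-a}/C$. So $V$ has drift at most $-\ell/14$ when $\nu(J_{\rm lo})<\frac14$. The same holds when $w<w_*$, provided $w_*$ is small enough. In balanced states, the drift is at most $C$.

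Next, $V_0\le\ln(2f_0)+\varepsilon'w_0^{-a}$, and (1) gives $V\ge\ln(2f)-\Lambda-C$. By (1) again,
$$\mathbb E\ln f_\tau\ge\ln f_0-\Lambda-\mathbb E\max_{t<N}\ln(1-\omega_t)^{-2}\ge\ln f_0-C\Lambda .$$
Summing the drifts up to $\tau$ proves the lemma. ∎

Say that the process **succeeds** when it reaches a state that is not focused, or a time at which $f_t\le\mu f_0$.

**Lemma 10.** *For every constant $C_0$, there are constants $A$ and $p>0$ such that, from any state with $w_0^{-a}\le C_0$, the process succeeds within $3N$ steps with probability at least $p$.*

*Proof.* We proceed in three phases and stop as soon as the process succeeds. Since $f_t$ is non-increasing, we may restart the clock at each phase.

**Phase 1: reaching a balanced state.** Apply Lemma 9 to the first time that is balanced or successful, capped at $N$. Its mean is at most $C(\Lambda+C_0)\le N/2$. So such a time occurs before $N$ with probability at least $\frac12$.

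**Phase 2: reaching (5).** Start from a balanced state. Consider the event that each of the next $n$ steps satisfies
$$\eta\in[2.2,2.3]\ \text{ if }w\le\tfrac14,\qquad\eta\in[1.5,1.6]\ \text{ if }w>\tfrac14 .$$
These steps are admissible, because $m<0.64$ in the first case. They enlarge no component in $(0,b]$.

In a focused state, they multiply $w/(1-w)$ by at least $1.4$ in the first case and at least $0.24$ in the second. Hence $w\ge\min(w_*,\frac1{14})$ throughout, and $w\ge\frac1{14}$ at all times after a constant number of steps. Each such step also multiplies $G(J_{\rm mid})/G(J_{\rm lo})$ by at most $(1-q/2)^2/(1-2.3\ell)^2<1$.

So (5) holds after a constant number $n$ of steps. Each prescribed step has probability $0.1m/\Omega\ge w/40$, so the event has probability at least $1/C$.

**Phase 3: bounding the number of balanced times.** Start from (5) and normalize $2f_0=1$. Let $\tau$ be the minimum of $\tau'$ and the time of success.

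At a balanced time $t<\tau$, (1) gives $\|g_t\|^2\ge\mu^2$ and $G_t(J_{\rm lo})\ge\mu^2/4$. So some scale has $G_t(I_\lambda)\ge\mu^4$. We *charge* $t$ to the largest such $\lambda$. We claim that the number $n_\lambda$ of times charged to $\lambda$ satisfies
$$\mathbb En_\lambda\le C\sqrt{N\Lambda^3}\,\lambda^{-1/4}. \tag{7}$$

Let $R=C'\sqrt{N\Lambda\sqrt\lambda}$ for a large constant $C'$. Let $\tau_\lambda$ be the first $t$ with $\sum_{s\le t}B_s(\lambda)>R$. By (R3), $G_t(I_\lambda)<\mu^4$ whenever $\tau_\lambda+2\le t<\tau$. So at most two times $t\ge\tau_\lambda$ are charged to $\lambda$. Since $\tau_\lambda\le R/\lambda$, this proves (7) for scales above any fixed constant. We may therefore assume that $\lambda$ is below a small constant.

Define
$$Z_t=\frac12\ln\sum_{x_i\in I_\lambda}e^{2\Psi(\Omega x_i/m_t)}g_{t,i}^2 .$$
If the sum vanishes, no time is charged to $\lambda$. Otherwise, $Z_t$ has three properties.

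*(i) It has a ceiling.* By Jensen's inequality and (1), $e^{2Z_t}\le\mathbb E_t\|g_{t+1}\|^2\le1$. So $Z_t\le0$.

*(ii) Its drift is at least $-CB_t(\lambda)$ for $t<\tau$.* Let $\pi_i$ be the terms of the sum at time $t$, normalized to total $1$. By Jensen's inequality,
$$Z_{t+1}-Z_t\ge\sum_i\pi_i\Big[\ln|1-\eta_tx_i|-\Psi\Big(\frac{\Omega x_i}{m_t}\Big)+\Psi\Big(\frac{\Omega x_i}{m_{t+1}}\Big)\Big].$$
The conditional mean of the right side is $\sum_i\pi_iD_t(x_i)$, which is at least $-CB_t(\lambda)$ by Lemma 7.

*(iii) It fluctuates at charged times.* If $t$ is charged to $\lambda$, then $Z_t\ge-2\Lambda-2$ and $\nu_t((\lambda,b])\le2\Lambda\mu^2\le\mu$. Since $\nu_t$ is focused, $Q(1)\le\lambda+2\mu\le3\lambda$. Consider the event
$$8\sqrt\lambda\le(\eta_t-1)\sqrt{M_3}\le9\sqrt\lambda .$$
For small $\lambda$, these steps lie in $[1,1.5]$, so the event has probability at least $w_*\sqrt\lambda/4$.

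On this event, the triangle inequality in $L^2(x\,d\nu_t)$ gives $36\lambda\le Q(\eta_t)\le121\lambda$. Also $\frac15\le P(\eta_t)\le1$, because $\nu_t(J_{\rm lo})\ge\frac14$. Thus $36\lambda\le m_{t+1}\le605\lambda$. By (2), every $x_i\in I_\lambda$ then satisfies
$$\Psi(\Omega x_i/m_{t+1})\le-\tfrac1{1250},\qquad\Psi(\Omega x_i/m_t)\ge-4\lambda/w_*\ge-\tfrac1{2500},\qquad|1-\eta_tx_i|\le1 .$$
Hence $Z_{t+1}\le Z_t-1/2500$ on this event.

We combine these properties using the convex function $\varphi(z)=(z+3\Lambda)_+^2$. For $z\le0$, it satisfies $0\le\varphi\le9\Lambda^2$ and $0\le\varphi'\le6\Lambda$. On the event in (iii), $\varphi(Z_{t+1})$ exceeds the tangent at $Z_t$ by at least $2500^{-2}$. So for $t<\tau$,
$$\mathbb E_t\varphi(Z_{t+1})-\varphi(Z_t)\ge-C\Lambda B_t(\lambda)+\frac{\sqrt\lambda}C\,\mathbf 1\{t\text{ is charged to }\lambda\}.$$
Summing over $t<\min(\tau,\tau_\lambda)$ gives $\mathbb En_\lambda\le2+C(\Lambda^2+\Lambda R)/\sqrt\lambda$. This proves (7).

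The sum of (7) over the scales is geometric, and it is at most $CN/\sqrt A$. For large $A$, Lemma 9 gives
$$\mathbb E\tau\le C\Lambda+CN/\sqrt A\le N/4 .$$
Thus $\Pr[\tau=N]\le\frac14$. By Lemma 8, the probability of stopping at a focused but irregular time is at most $\frac14$. So this phase succeeds with probability at least $\frac12$. ∎

### B.5 Proof of Theorem 1

Let $Y_t=w_t^{-a}$, and let $\sigma$ be the first time $t\ge t_0$ that is not focused. By Lemma 2, $\Pr[\sigma<\infty]\le\delta/2$.

Lemma 3(a) gives $\mathbb EY_{t_0}\le\zeta^{-a}C^{t_0}$. Lemma 3(b) then gives $\mathbb E[Y_{t_1};\,\sigma>t_1]\le C$ for some $t_1\in[t_0,Ct_0]$. It also gives a constant $C_3$ such that, for $t\ge t_1$ and on $\{\sigma>t\}$,
$$\mathbb E_t[Y_{t+3N};\,\sigma>t+3N]\le Y_t/2+C_3 .$$

Take $p$ from Lemma 10 with $C_0=4C_3$. Let $\varepsilon''=p/(4C_3)$ and $\Phi_t=f_t^{1/\Lambda}(1+\varepsilon''Y_t)$. Since $\mu^{1/\Lambda}=1/e$, on $\{\sigma>t\}$ we have
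$$\mathbb E_t[\Phi_{t+3N};\,\sigma>t+3N]\le f_t^{1/\Lambda}\Big(1-\frac p2\mathbf 1\{Y_t\le4C_3\}+\frac{\varepsilon''Y_t}2+\frac p4\Big)\le\Big(1-\frac p8\Big)\Phi_t .$$
The last inequality uses $\varepsilon''Y_t>p$ when $Y_t>4C_3$.

Iterating and applying Markov's inequality,
$$\Pr[f_{t_1+3Nk}>\epsilon f_0,\ \sigma=\infty]\le C\epsilon^{-1/\Lambda}(1-p/8)^k .$$
This is at most $\delta/2$ for $k=\lceil C(\Lambda^{-1}\ln(1/\epsilon)+\ln(2/\delta))\rceil$. Substituting the values of $t_1$ and $N$ gives the stated bound on $T$. ∎

### B.6 Proof of Proposition 1

Choose $L$ so that $L\eta_{\max}=\beta^{-j-1/2}\ge2$ for an integer $j$, and rescale to $L=1$. Let $H=\mathrm{diag}(1,\mu)$. Every trial step is a half-integer power of $\beta$, so $|1-\eta|\ge\Delta:=1-\sqrt\beta$.

Let $u_t=|g_{t,1}/g_{t,2}|$ and $u_*=\Delta\sqrt\beta/2$. We show by induction that $u_t\ge u_*$, starting from $u_0\ge1$.

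If $u_t\ge u_*$, then $\eta_t\le2/m_t\le C_\beta:=2(1+u_*^{-2})$. For $\kappa\ge C_\beta$, this gives $0\le1-\eta_t\mu\le1$. There are two cases.

- If $u_t\ge\sqrt\beta/2$, then $u_{t+1}\ge\Delta u_t\ge u_*$.
- Otherwise $m_t\le\mu+u_t^2\le\beta/2$. Then $\eta_t\ge\min(\eta_{\max},\beta\Omega/m_t)\ge2$, so $u_{t+1}\ge u_t$.

Hence all steps are at most $C_\beta$. The second coordinate carries at least half of $f_0$, and each step multiplies it by at least $1-C_\beta/\kappa$. This proves the claim.

The largest admissible step is always at least $1.98$. So the same proof applies to that rule, with $\beta=1$ and $\Delta=0.98$. ∎

## C Proofs for Sec. 5

**Proof of Theorem 2.** Set $f^*=0$ and $\theta^*=0$. By Lemma 1, $\eta_t=U_t\bar\eta(\theta_t)$ with $U_t$ independent and uniform on $(0,1)$.

*Convergence.* For $\varepsilon>0$, the set $\{\varepsilon\le f\le f(\theta_0)\}$ is compact and contains no critical point. On it, $\bar\eta$ is bounded. Also, all steps in some fixed interval $[\eta'/2,\eta']$ are admissible and decrease $f$ by a fixed amount. Such steps have probability bounded below, so the iterates almost surely leave the set. Hence $\theta_t\to0$.

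*The quadratic model.* Let $\hat f(\theta)=\frac12\theta^\top H\theta$ and $r=1/(C\sqrt\kappa\ln^2(2\kappa))$. Apply Thm. 1 with $\delta=\frac15$ and a sufficiently small $\epsilon$. For a suitable absolute $C$, it shows that every unit vector $v$ has an integer $n(v)$ such that `GD-RLS` on $\hat f$, started at $v$, satisfies
$$\Pr\big[\hat f(\theta_{n(v)})<e^{-2r\,n(v)}\hat f(v)\big]>\tfrac34 . \tag{8}$$

*Transfer to $f$.* Let $f^{(s)}(\theta)=f(s\theta)/s^2$. The algorithm uses the same step-sizes on $f$ from $sv'$ as on $f^{(s)}$ from $v'$. As $s\to0$, $f^{(s)}\to\hat f$ in $C^1$ on compact sets. For $\hat f$, the largest admissible step is a simple root at every non-zero point, so it is stable under this convergence.

Therefore, for almost every $(U_0,\dots,U_{n(v)-1})$, the first $n(v)$ iterates and their values converge to those of the model as $(s,v')\to(0,v)$. By Fatou's lemma, (8) also holds for $f^{(s)}$ started at $v'$, for all $(s,v')$ near $(0,v)$.

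Cover the unit sphere by finitely many such neighborhoods. We obtain a bounded measurable function $n(\theta)$ on a neighborhood of $0$ with the following property. From $\theta$, the next $n(\theta)$ steps reduce $f$ by a factor $e^{2r\,n(\theta)}$ with probability at least $\frac34$.

*The rate.* Split the run into consecutive blocks with these lengths $n_k$, using length $1$ outside the neighborhood. Only finitely many blocks start outside it. Let $\chi_k$ indicate that block $k$ achieves the stated reduction. The strong law for bounded martingale differences gives
$$\liminf_{j\to\infty}\frac{\sum_{k\le j}n_k\chi_k}{\sum_{k\le j}n_k}\ge\frac34\qquad\text{almost surely.}$$
Since $f$ never increases, $\limsup_TT^{-1}\ln f(\theta_T)\le-3r/2$. ∎
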